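# NONLINEAR LEAST SQUARES BEYOND THE CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A regression term $\lambda i^{-\mu}$ cannot be recovered from Gaussian noise when $\mu>1/2$. The paper determines what least squares does when it fits more power terms than the data can identify. For iid errors with finite variance, every spare exponent converges to $1/2$. As a result, the identifiable terms are estimated as well as if their number were known, a property that can be destroyed by excluding $1/2$ from the parameter space. Each spare term lowers the residual sum of squares by about $2\log\log\log n$ times the error variance. The joint asymptotic distribution of these reductions and the spare exponents is found, with necessary and sufficient tail conditions for the standard Gumbel and uniform limits.

*2020 Mathematics Subject Classification.* Primary 62J02. Secondary: 62E20, 60G70.

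*Key words and phrases.* Nonlinear least squares, power law, overfitting, exponential sums, Darling–Erdős theorem.

## 1. INTRODUCTION

Suppose we fit observations $y_1,\dots,y_n$ by a sum of $k$ powers,

$$f_i(\theta)=\sum_{j\le k}\lambda_j i^{-\mu_j}\qquad\text{with }\lambda_j\in\mathbb R\text{ and }\mu_j\in M:=[\mu_-,\mu_+],\tag{1}$$

where $\mu_-<1/2<\mu_+$. Write $|\cdot|$ for Euclidean length and put $R_k:=\inf_\theta|y-f(\theta)|^2$. Because exponents can coalesce, the infimum need not be attained. By a least squares estimator (LSE) we mean any $\widehat\theta$ for which $|y-f(\widehat\theta)|^2=R_k+o_p(1)$.

The data are generated by

$$y_i=f^0_i+d_i+u_i\qquad\text{where }f_i^0=\sum_{j\le r}\lambda_j^0i^{-\mu_j^0}.\tag{2}$$

Here $r\ge0$, the $\lambda^0_j$ are nonzero, and the $\mu^0_j$ are distinct points of $(\mu_-,1/2]$. The $u_i$ are iid with zero mean and finite positive variance, which we scale to equal 1. Of the $d_i$, which may be random, we assume only that $\sum_i d_i/\sqrt i$ converges almost surely.

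> **Remark.** The $d_i$ absorb any finite number of powers with exponents greater than $1/2$. They also accommodate serial dependence. If $\sum_{j\ge0}\psi_j=1$ and $\sum_j j|\psi_j|<\infty$, then $\sum_j\psi_ju_{i-j}=u_i+\eta_{i-1}-\eta_i$ for a stationary, square integrable $\{\eta_i\}$ (Phillips and Solo 1992). Summation by parts shows that $d_i=\eta_{i-1}-\eta_i$ is allowed.

Wu (1981) used the case $k=1$ to illustrate his theory of nonlinear least squares. His necessary condition for consistent estimation, divergence of the distance between regression vectors, fails for exponents greater than $1/2$. Pollard and Radchenko (2006) treated a single term with exponent exactly $1/2$, proving consistency and a central limit theorem with logarithmic rates. Robinson (2012) proved asymptotic normality for several terms, with the fitted exponents kept apart from each other and bounded below $1/2$. Both papers allow errors that are not identically distributed, and both take $k=r$.

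We ask what the LSE does when $k>r$. The simplest instance is Wu's example with $\mu_0>1/2$. The estimator cannot then be consistent, and one might expect it to wander over $M$. In fact it converges to the value studied by Pollard and Radchenko.

Related effects are known in other models. Hartigan (1985) showed that a spare component makes the likelihood ratio for a normal mixture diverge, and Bickel and Chernoff (1993) and Liu and Shao (2004) found the Gumbel limit. Kliger and Francos (2005) showed that a least squares fit with too many sinusoids contains a consistent subvector. For one additional power term, Baek, Cho, and Phillips (2015) studied test statistics in settings where they converge to functionals of Gaussian processes.

Our tail conditions are analogues of the one found by Einmahl (1989) for the theorem of Darling and Erdős (1956), and we borrow his use of truncated variances, which goes back to Major (1979). The stationary process in Section 2.3 is known from the local theory of random Dirichlet series (Buraczewski, Dong, Iksanov, and Marynych 2023).

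The proofs rest on a geometric picture. Put $\varepsilon=d+u$. The LSE maximizes, over $g=f(\theta)-f^0$, the gain

$$\Psi(g):=|\varepsilon|^2-|\varepsilon-g|^2=2Z(g)-|g|^2\le Z(g)^2/|g|^2\qquad\text{where }Z(g):=\varepsilon'g.\tag{3}$$

The unit vectors proportional to $(i^{-\mu})_{i\le n}$ trace a curve on the sphere. Pollard and Radchenko bounded the squared length of its coordinatewise envelope by $O(\log\log n)$, a factor that their consistency proof had to overcome. That factor reflects a real feature of the model. The curve has length of order $\log\log n$, nearly all of it contributed by exponents close to $1/2$. A spare term therefore finds its best fit to the noise there, in a direction almost orthogonal to the true terms.

Throughout, $\mathbb P$ denotes both probability and expectation, $\rightsquigarrow$ denotes convergence in distribution, and

$$\ell=\log n,\qquad L=\log\ell,\qquad\Lambda=\log L.$$

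Section 2 controls $Z$ uniformly over sums of powers. In Section 3 we show that spare terms have no first-order effect on the estimates of the true terms (Theorem 1) and find their limit distributions (Theorems 2 and 3). Theorem 4 shows that a spare term does disturb the other estimates when $M$ lies below $1/2$. Section 4 returns to Wu's example. If $\mu_0>1/2$ and, for instance, $\mathbb Pu_1^2\log\log\log(16+|u_1|)<\infty$, we get

$$\widehat\mu=\tfrac12\pm(\log n)^{-U_n}\qquad\text{and}\qquad\mathbb P\{R_0-R_1\le2\log(L/\pi)+x\}\to\exp(-e^{-x/2}).\tag{4}$$

In the limit the sign is a fair coin toss, $U_n$ is uniform on $(0,1)$, and the sign, $U_n$ and the centred reduction are independent.

## 2. MAXIMAL INEQUALITIES

**2.1. Exponential sums.** Identify a function $p$ on $[0,\ell]$ with the vector $(i^{-1/2}p(\log i))_{i\le n}$. The power $i^{-\mu}$ then corresponds to $e^{ct}$, with *rate* $c=1/2-\mu$. Keep $|p|$ for the length of the vector, and define

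$$\|p\|^2=\int_0^\ell p(t)^2\,dt,\qquad V(p)=|p(\ell)|+\int_0^\ell|\dot p(t)|\,dt.$$

Let $H$ be the measure with mass $1/i$ at $\log i$. Because $t\le H[0,t]\le t+1$, integration by parts gives

$$\Big|\int_{[0,\ell]}p\,dH-\int_0^\ell p\,dt\Big|\le V(p).\tag{5}$$

An *exponential sum* with rates $c_1,c_2,\dots$ is a solution of $\prod_j(d/dt-c_j)p=0$. Repeated rates are allowed. We consider only sums with at most $m$ rates, all in $1/2-M$, where $m$ is fixed; $m=3k$ will suffice. Constants $C$ never depend on $n$, which is assumed large.

The *position* of a rate $c$ is $s=\operatorname{arcsinh}(c\ell)$, and its *scale* is $\omega_s=\cosh(s)/\ell\le e^{|s|-L}$. Positions fill an interval $\mathcal S\subseteq[-L-C,L+C]$. Write $\nu(s)$ for the unit vector proportional to $e^{ct}$.

Inequalities for exponential sums are a classical subject (Borwein and Erdélyi 1995). We prove the uniform versions that we need.

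**Lemma 1.** *Exponential sums have the following properties.*

(i) $\|p\|/C\le|p|\le C\|p\|$.

(ii) *If $p=\sum_jp_j$, and positions of different summands are at least $\delta>0$ apart, then $\sum_j|p_j|\le C_\delta|p|$.*

(iii) *If the positions of $p_1$ are at least $a$ away from those of $p_2$, then $|p_1'p_2|\le Ce^{-a/2}|p_1||p_2|$.*

(iv) *$V(p)\le C\|p\|\max_s\omega_s^{1/2}$, the maximum running over the positions of $p$. Also $\big||p|^2-\|p\|^2\big|\le2V(p)^2$.*

(v) *If $A$ is covered by $N$ unit intervals, the sums with positions in $A$ and $\|p\|\le1$ are covered by $(2N/\delta)^C$ balls of $\|\cdot\|$-radius $\delta$, for $0<\delta\le1$.*

*Proof.* For rates $z_1,z_2,\dots$, let $E_j(x)$ be the divided difference of $z\mapsto e^{zx}$ at $z_1,\dots,z_j$. The $E_j$ form a basis for the sums with those rates. By the Hermite–Genocchi formula, $E_j(x)$ equals $x^{j-1}/(j-1)!$ times the average of $\exp(x\sum_{i\le j}a_iz_i)$ over the simplex of weights $a$. In particular, it is smooth in the rates.

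For bounded rates, compactness shows that the coefficients of $p$ in this basis are bounded by $C\|p\|_{L^2[0,1]}$. They are also bounded by $C\max_j|p(x_j)|$ for any $m$ points of $[0,3m]$ at mutual distances at least 1, because a nonzero sum has fewer than $m$ real zeros.

Each interval $(t,t+2]$ has $H$-mass at least 1, and so contains a point where $p^2$ is at most its $H$-integral over that interval. It follows by translation that, on each interval $I\subseteq[0,\ell]$ of length $3m$, both $\int_Ip^2\,dH$ and $\int_Ip^2\,dt$ are comparable to $\sup_Ip^2$. Cover $[0,\ell]$ by such intervals, with bounded overlap, to get (i).

Call $p$ a *$K$-atom at $s$* if its positions all lie within $K$ of $s$. Put $t_s=0$ for $s\le0$ and $t_s=\ell$ for $s>0$. Rescale the atom by writing

$$p(t)=\omega_s^{1/2}\,\widetilde p(x)\qquad\text{where }x=\omega_s|t-t_s|\in[0,\cosh s].$$

A position $s_j$ gives $\widetilde p$ the rate $z_j=\pm\sinh(s_j)/\cosh s$. Thus $|z_j|\le e^K$ and $e^{-K}\le|dz_j/ds_j|\le e^K$.

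If $|s|\le K+1$, the range of $x$ is bounded. Otherwise $z_j\le-\sinh(1)/\cosh(K+1)$ for every $j$. In both cases the $E_j$, and their first derivatives in $x$ and in the rates, are bounded by $C_K(1+x)^{-2}$ on $[0,\cosh s]$. Consequently $\|p\|$ is comparable to $\|\widetilde p\|_{L^2[0,1]}$, and

$$|p(t)|+|\dot p(t)|/\omega_s\le C_K\|p\|\phi_s(t)\qquad\text{where }\phi_s(t):=\omega_s^{1/2}(1+\omega_s|t-t_s|)^{-2}.\tag{6}$$

The scales are bounded, so (5) gives $\int_{[0,\ell]}\phi_s\,(dt+dH)\le C\omega_s^{-1/2}$. We claim that

$$\int_{[0,\ell]}\phi_s\phi_{\bar s}\,(dt+dH)\le Ce^{-|s-\bar s|/2}.\tag{7}$$

If $t_s=t_{\bar s}$ and $|\bar s|\le|s|$, bound $\phi_{\bar s}$ by $\omega_{\bar s}^{1/2}$ to get $C(\cosh\bar s/\cosh s)^{1/2}$. If $t_s\ne t_{\bar s}$, use the bound $\phi_{\bar s}\le4\omega_{\bar s}^{1/2}(\cosh\bar s)^{-2}$ on the half of $[0,\ell]$ that contains $t_s$, and the symmetric bound on the other half, to get $C(\cosh s\cosh\bar s)^{-1/2}$. Either way (7) follows.

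Suppose (ii) fails, so that $\sum_j\|p_j\|/\|p\|\to\infty$ along some sequence of examples. Pass to a subsequence on which each summand has a fixed number of rates, and each difference of positions either stays bounded or diverges. Bounded differences divide the positions into classes. Split $p_j=\sum_\gamma p_{j\gamma}$ according to the class $\gamma$, and put $p_\gamma=\sum_jp_{j\gamma}$. The $p_\gamma$ are atoms, so (6) and (7) give $\sum_\gamma\|p_\gamma\|^2\le2\|p\|^2$ eventually.

Now rescale one class about one of its positions. Along a further subsequence the rescaled rates converge, and the limits belonging to different $j$ are distinct. The bases for the $\widetilde p_{j\gamma}$, taken together, therefore converge in $L^2[0,1]$ to a linearly independent family. Hence $\sum_j\|p_{j\gamma}\|=O(\|p_\gamma\|)$ for each class, a contradiction.

By cutting at the gaps of length at least 1 between positions, and using (ii), we can write any $p$ as a sum of at most $m$ many $m$-atoms, each of norm at most $C\|p\|$ and centred at one of its own positions. Assertion (iii) and the first part of (iv) now follow from (6) and (7). The second part of (iv) is (5) applied to $p^2$.

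For (v), recentre each atom at the midpoint of one of the $N$ intervals. The atom is then a Lipschitz function of at most $2m$ bounded numbers, namely its rescaled rates and its coefficients. Discretize those numbers. $\square$

**2.2. Gaussian approximation.** Define

$$v(x)=\mathbb Pu_1^21\{u_1^2\le x\}\qquad\text{and}\qquad\sigma(t)=\sqrt{v(e^t)}.$$

Both functions increase to 1.

We use a theorem of Sakhanenko (1985). Independent centred variables $\eta_1,\dots,\eta_N$ can be coupled with independent centred normal variables $\eta_i^*$ of the same variances so that

$$\mathbb P\max_{j\le N}\Big|\sum_{i\le j}(\eta_i-\eta_i^*)\Big|^3\le C\sum_{i\le N}\mathbb P|\eta_i|^3,$$

with $C$ universal.

**Lemma 2.** *On an enlarged probability space there exist a Brownian motion $B$ and a finite random variable $\Delta$ such that, for all $n$ and all smooth $p$,*

$$|Z(p)-G(p)|\le\Delta V(p)\qquad\text{where }G(p):=\int_0^\ell p\,\sigma\,dB.$$

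*Proof.* Let $\bar u_i=u_i1\{u_i^2\le i\}$ and $\eta_i=(\bar u_i-\mathbb P\bar u_i)/\sqrt i$. By Fubini's theorem, finite variance implies convergence of

$$\sum_i\mathbb P\{u_1^2>i\},\qquad\sum_ii^{-1/2}\mathbb P|u_1|1\{u_1^2>i\},\qquad\sum_ii^{-3/2}\mathbb P|\bar u_i|^3.$$

Thus $\sum_i(\varepsilon_i/\sqrt i-\eta_i)$ converges almost surely and $\sum_i\mathbb P|\eta_i|^3<\infty$.

Divide the integers into consecutive finite stretches, the $j$th contributing $O(8^{-j})$ to the last series. Apply Sakhanenko's theorem independently on each stretch. By Minkowski's inequality, the partial sums of $\eta_i-\eta_i^*$ are almost surely bounded.

Represent $\eta_i^*$ as $\int_{\log i}^{\log(i+1)}\widetilde\sigma\,dB$, with $\widetilde\sigma\ge0$ constant on each range of integration. Because $|\mathbb P\bar u_i|\le i^{-1/2}$, we have $\widetilde\sigma^2=v(i)+O(1/i)$ on that range. Therefore

$$\int_0^\infty(\widetilde\sigma-\sigma)^2\,dt\le\int_0^\infty|\widetilde\sigma^2-\sigma^2|\,dt\le\sum_ii^{-1}\big(v(i+1)-v(i)+C/i\big)<\infty,$$

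and the martingale $\int_0^t(\widetilde\sigma-\sigma)\,dB$ has bounded paths. The oscillation of $B$ over $[\log i,\log(i+1)]$ tends to zero, by Borel–Cantelli. It follows that

$$\Delta:=\sup_{t\ge0}\Big|\sum_{\log i\le t}\varepsilon_i/\sqrt i-\int_0^t\sigma\,dB\Big|<\infty\qquad\text{almost surely.}$$

Integrate by parts to finish. $\square$

For a set $A$, let $Q(A)$ be the supremum of $Z(p)^2/|p|^2$ over nonzero exponential sums with positions in $A$.

**Lemma 3.** (i) *If a deterministic set $A=A_n$ is covered by $N=N_n$ unit intervals, then $Q(A)=O_p(\log2N)$. In particular, $Q(\mathcal S)=O_p(\Lambda)$.*

(ii) *The supremum of $Q(I)$ over all intervals $I$ of length $\Lambda^3$ is at most $2\Lambda+o_p(\Lambda)$.*

*Proof.* Let $G^*(A)$ be the supremum of $|G(p)|$ over sums with positions in $A$ and $\|p\|\le1$. The standard deviation of $G(p)$ is at most $\|p\|$. Lemma 1(v), Dudley's entropy bound and Borell's inequality (van der Vaart and Wellner 1996, Corollary 2.2.8 and Proposition A.2.1) give

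$$\mathbb PG^*(A)\le C\sqrt{\log2N}\qquad\text{and}\qquad\mathbb P\{G^*(A)>\mathbb PG^*(A)+x\}\le2e^{-x^2/2}.$$

Assertion (i) follows by Lemma 2 and Lemma 1(i), (iv).

Each interval in (ii) lies in one of $O(L)$ fixed intervals of length $\Lambda^3+1$. Those that meet $\{|s|>L-\Lambda\}$ together contribute $O_p(\log\Lambda)$, by (i). On the others $V(p)\le CL^{-1/2}\|p\|$, so that $\sqrt{Q(I)}\le(1+o(1))G^*(I)+o_p(1)$ uniformly. A union bound gives $\max_IG^*(I)\le\sqrt{2\Lambda}+O_p(\sqrt{\log\Lambda})$. $\square$

We need one more bound of the same kind. Let $W$ be a centred Gaussian process, smooth on each of $O(L)$ unit intervals, with $W$ and $\dot W$ having standard deviations at most $\delta_n$. On each interval $\sup|W|\le\int(|W|+|\dot W|)$. Borell's inequality and a union bound therefore give

$$\sup|W|=O_p(\delta_n\sqrt\Lambda).\tag{8}$$

**2.3. The highest peaks.** Put $\xi(s)=Z(\nu(s))$. For $\mu\ne1/2$ define

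$$\tau=\log\frac1{|\mu-1/2|}\qquad\text{and}\qquad w(\mu)=\operatorname{sign}(\mu-1/2)\,\tau/L.$$

The corresponding function $e^{ct}$ has most of its squared norm at distances of order $e^\tau$ from one end of $[0,\ell]$. The value of $\sigma^2$ at distance $e^\tau$ from that end is

$$v_n(w):=\begin{cases}v\big(\exp(\ell^{w})\big)&\text{for }0<w\le1,\\ v\big(n\exp(-\ell^{|w|})\big)&\text{for }-1\le w\le0.\end{cases}\tag{9}$$

For large $n$ there is a unique $b_n>0$ that makes

$$P_n(dw):=\frac L{2\pi}\exp\Big(-\frac{b_n}{2v_n(w)}\Big)\,dw\tag{10}$$

a probability measure on $[-1,1]$. The density is taken as zero where $v_n$ vanishes. Bounding $v_n$ above on $[-1,1]$ and below on $[1/2,1]$ shows that

$$2v(e^{\sqrt\ell})\log(L/4\pi)\le b_n\le2v(n)\log(L/\pi),\qquad\text{whence }b_n\sim2\Lambda.\tag{11}$$

Put $h=\Lambda^2$. For each side of $1/2$ and each integer $j$ with $1\le j\le L/h-3$, make the following definitions.

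- The *block* $J$ consists of the exponents on that side with $jh\le\tau<(j+1)h$.
- Its *core* is the part where $jh+\Lambda\le\tau\le(j+1)h-\Lambda$.
- Its *window* is $\{t\in[0,\ell]:e^{(j-1)h}\le|t-t_s|\le e^{(j+2)h}\}$, where $t_s$ is the end of $[0,\ell]$ common to the positions of the block.

We identify exponents with their positions. On blocks, $|s|=L-\tau+\log2+o(1)$ uniformly. Thus each block has diameter less than $2h$. The cores are at least $\Lambda$ away from each other, from $0$, and from any position of the form $L+O(1)$.

Call a block *good* if $\sigma$ varies by at most $\Lambda^{-2}$ on its window. The windows have bounded overlap and $\sigma$ is monotone and bounded, so only $O(\Lambda^2)$ blocks are not good. The positions outside good blocks are therefore covered by $O(\Lambda^4)$ unit intervals.

Let $Y_1\ge Y_2\ge\cdots$ be the maxima of $\xi^2$ over the cores of good blocks. Let $J_1,J_2,\dots$ be the corresponding blocks, and let $w_J$ be any fixed value of $w$ on $J$. Write $\Gamma_1<\Gamma_2<\cdots$ for the points of a unit rate Poisson process on $(0,\infty)$.

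**Lemma 4.** (i) *The supremum of $\xi(s)^2-b_n$ outside the cores of good blocks tends to $-\infty$ in probability.*

(ii) *Along each subsequence for which $P_n$ has a weak limit $P$, and for each fixed $q$,*

$$(Y_j-b_n,\ w_{J_j})_{j\le q}\rightsquigarrow(-2\log\Gamma_j,\ U_j)_{j\le q},$$

*where the $U_j$ are iid with law $P$, independent of the $\Gamma_j$.*

*Proof.* Define $\psi_\tau(x)=\sqrt2e^{-\tau/2}\exp(-xe^{-\tau})$ for $x\ge0$. Then $\int_0^\infty\psi_\tau\psi_{\bar\tau}\,dx=\operatorname{sech}((\tau-\bar\tau)/2)$. Outside $[e^{\tau-a},e^{\tau+a}]$, both $\psi_\tau^2$ and $(\partial\psi_\tau/\partial\tau)^2$ have integrals $O(e^{-a})$.

On a block, $\nu(s)$ is proportional to $p(t)=\psi_\tau(|t-t_s|)$, for which $V(p)=O(e^{-h/2})$ and $|p|^2=1+O(e^{-h})$.

The processes $B(x)$ and $B(\ell)-B(\ell-x)$, for $0\le x\le\ell/2$, are independent Brownian motions, one for each end of $[0,\ell]$. Extend them independently to the half line. Let $X(\tau)$ be the integral of $\psi_\tau$ against the motion belonging to $t_s$. It is a stationary Gaussian process with covariance function $\operatorname{sech}(\tau/2)$.

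Let $\sigma_J$ be the value of $\sigma$ at distance $e^{jh}$ from $t_s$, so that $\sigma_J\to1$ uniformly in $J$. On a good block, $G(p)-\sigma_JX(\tau)$ and its derivative in $\tau$ have standard deviations $O(\Lambda^{-2})$. Lemma 2 and (8) give $\xi-\sigma_JX=O_p(\Lambda^{-3/2})$. Because $\sup|\xi|=O_p(\sqrt\Lambda)$,

$$\xi(s)^2=\sigma_J^2X(\tau)^2+o_p(1)\qquad\text{uniformly over good blocks.}\tag{12}$$

For each block, construct $X_J$ from $X$ by replacing the Brownian increments outside $[e^{jh},e^{(j+1)h})$ with those of a new independent Brownian motion. The $X_J$ are independent copies of $X$. By (8), $X-X_J=O_p(\sqrt{\Lambda/L})$ uniformly on the cores. On the cores we may therefore put $X_J$ for $X$ in (12).

Next we show that

$$\mathbb P\Big\{\max_{[0,T]}X^2>x\Big\}\sim\frac T{2\pi}e^{-x/2}\qquad\text{as }T\to\infty\text{ with }T\le x^2.\tag{13}$$

The covariance is $1-\tau^2/8+o(\tau^2)$ near zero and is less than 1 elsewhere. For each fixed $T>0$ it follows that $\mathbb P\{\max_{[0,T]}X>z\}\sim Te^{-z^2/2}/4\pi$ as $z\to\infty$ (Leadbetter, Lindgren, and Rootzén 1983, Theorem 12.2.9).

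Apply the Bonferroni inequalities to the events $\{\max_{[i-1,i]}\pm X>\sqrt x\}$. Two adjacent events of the same sign have joint probability $o(e^{-x/2})$, by the cases $T=1$ and $T=2$. For every other pair, the sum $\pm X(\tau)\pm X(\bar\tau)$ has variance at most $2+2\operatorname{sech}(1/2)<4$ and bounded expected supremum. Borell's inequality bounds the joint probability by $Ce^{-(1+\delta)x/2}$ for a fixed $\delta>0$. There are only $O(x^4)$ such pairs, which proves (13).

On a good block $v_n(w)=\sigma_J^2+O(\Lambda^{-2})$, and $w$ ranges over an interval of length $h/L$. Write $P_n(J)$ for the mass of that interval. From (11) and (13), for each fixed $x$ and uniformly over good blocks,

$$\mathbb P\Big\{\max_{\operatorname{core}(J)}\sigma_J^2X_J^2>b_n+x\Big\}\sim\frac h{2\pi}\exp\Big(-\frac{b_n+x}{2\sigma_J^2}\Big)\sim e^{-x/2}P_n(J).$$

These probabilities tend to zero uniformly. The $P_n$-mass outside good blocks is $O(\Lambda^4e^{-b_n/2})=o(1)$.

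By the Poisson limit theorem for independent rare events, the points $(\max_{\operatorname{core}(J)}\sigma_J^2X_J^2-b_n,\ w_J)$ converge to a Poisson process on $(-\infty,\infty]\times[-1,1]$ with intensity $\frac12e^{-x/2}dx\,P(dw)$. Its highest points have the law stated in (ii), and their heights are almost surely distinct. The uniform $o_p(1)$ error in (12) therefore does not affect the limit.

For (i), the part of a good block outside its core has length $2\Lambda$ in $\tau$. The same calculation bounds the probability that $\sigma_J^2X^2$ exceeds $b_n+x$ on any such part by $O(\Lambda/h)=o(1)$. Outside good blocks, $\sup\xi^2=O_p(\log\Lambda)$ by Lemma 3(i). $\square$

> **Remark.** Every subsequence of $\{P_n\}$ has a convergent subsequence. Along the full sequence, therefore, $Y_j=b_n+O_p(1)$ and the gaps $Y_j-Y_{j+1}$ are bounded away from zero in probability.

## 3. LIMIT THEOREMS

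We first set up local coordinates for the true terms. A term $\lambda i^{-\mu}$ that estimates the $j$th true term has local parameter

$$\zeta_j=\begin{cases}\Big(n^{1/2}(\lambda n^{-\mu}-\lambda_j^0n^{-\mu_j^0}),\ \ \lambda_j^0n^{1/2-\mu_j^0}(\mu_j^0-\mu)\Big)&\text{if }\mu_j^0<1/2,\\[4pt]\Big(\ell^{1/2}(\lambda-\lambda_j^0),\ \ \lambda_j^0\ell^{3/2}(1/2-\mu)\Big)&\text{if }\mu_j^0=1/2.\end{cases}$$

Stack the $\zeta_j$ into a vector $\zeta\in\mathbb R^{2r}$. Let $D$ be the $n\times2r$ matrix whose $j$th pair of columns has $i$th row

$$n^{-1/2}(i/n)^{-\mu_j^0}\big(1,\log(i/n)\big)\qquad\text{or}\qquad(i\ell)^{-1/2}\big(1,\ell^{-1}\log i\big)$$

in the two cases.

Comparing sums with integrals shows that $D'D$ tends to a positive definite, block diagonal matrix $\Sigma$. One block is the Gram matrix in $L^2[0,1]$ of the functions $x^{-\mu_j^0}$ and $x^{-\mu_j^0}\log x$, for $\mu_j^0<1/2$. The other, present only if some $\mu^0_j$ equals $1/2$, is the Gram matrix of $1$ and $x$. The entries of $D'D$ that link the two blocks are $O(\ell^{-1/2})$.

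Put $\bar\zeta=(D'D)^{-1}D'\varepsilon$. When $r=0$, read all terms involving $D$ as zero. The true positions $s_j^0$ equal $0$ or $L+\log(1-2\mu_j^0)+o(1)$, so their mutual distances are bounded away from zero.

**Lemma 5.** (i) $\bar\zeta=(D'D)^{-1}D'u+o_p(1)\rightsquigarrow N(0,\Sigma^{-1})$.

(ii) *Let $f^0+g$ be a random sum of $r$ powers, with positions $s_j^0+o_p(1)$ and local parameter $\zeta$. If either $|g|$ or $|\zeta|$ is $O_p(\sqrt\Lambda)$, then $|g-D\zeta|=O_p(\Lambda/\sqrt\ell)$ and*

$$\Psi(g)=|D\bar\zeta|^2-|D(\zeta-\bar\zeta)|^2+o_p(1).$$

*Every $\zeta$ of order $O_p(1)$ corresponds to such a sum, whose exponents lie in $M$ with probability tending to one.*

*Proof.* The entries of $D$ tend to zero uniformly, so $D'u\rightsquigarrow N(0,\Sigma)$ by Lindeberg's theorem. The function $p$ corresponding to a column tends to zero pointwise and has bounded $V(p)$. Summation by parts and the convergence of $\sum_id_i/\sqrt i$ then give $D'd\to0$ almost surely.

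For (ii), put $N_j=\lambda_j^0n^{1/2-\mu_j^0}$ and $x_i=\log(i/n)$ if $\mu_j^0<1/2$. Otherwise put $N_j=\lambda_j^0\ell^{1/2}$ and $x_i=\ell^{-1}\log i$. Write $\zeta_j=N_j(\alpha,\beta)$. In both cases

$$\lambda i^{-\mu}=\lambda_j^0i^{-\mu_j^0}(1+\alpha)e^{\beta x_i},$$

and the position is $s_j^0+o_p(1)$ if and only if $\beta=o_p(1)$. The last assertion follows because $|N_j|\ge\sqrt\ell/C$.

The contribution of this term to $\rho:=g-D\zeta$ has coordinates

$$\lambda_j^0i^{-\mu_j^0}\Big(\alpha(e^{\beta x_i}-1)+e^{\beta x_i}-1-\beta x_i\Big).$$

For small $|\beta|$, Taylor's theorem bounds its length by $C|\beta||\zeta_j|$. Thus $|\rho|=o_p(1)|\zeta|$, which makes $|g|$ and $|\zeta|$ of the same order. The same bound then gives $|\rho|\le C|\zeta|^2/\sqrt\ell=O_p(\Lambda/\sqrt\ell)$.

The vector $\rho$ is an exponential sum with at most $3r$ rates, so $Z(\rho)=o_p(1)$ by Lemma 3(i). Hence $\Psi(g)=\Psi(D\zeta)+o_p(1)$. Complete the square. $\square$

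**Theorem 1.** *Let $k=r+q$ with $q\ge0$ fixed. The terms of an LSE can be labelled so that the following hold.*

(i) *The local parameter of the first $r$ terms satisfies*

$$\widehat\zeta=(D'D)^{-1}D'u+o_p(1)\rightsquigarrow N(0,\Sigma^{-1}).$$

(ii) *For each $j>r$, in probability,*

$$\widehat\lambda_j\to0,\qquad\widehat\mu_j\to1/2,\qquad\ell\,|\widehat\mu_j-1/2|\to\infty,$$

*and the fitted term has squared length $(2+o_p(1))\Lambda$.*

> **Remark.** The expansion in (i) does not involve $q$. The overfitted LSE is therefore asymptotically equivalent to the LSE that knows $r$. The spare terms can be recognized from the data, because the other fitted terms have squared lengths of order at least $\log n$.

**Theorem 2.** *List the $q$ spare terms of Theorem 1 in uniformly random order. Along each subsequence for which $P_n$ has a weak limit $P$,*

$$\Big(R_{r+j-1}-R_{r+j}-b_n,\ \ w(\widehat\mu_{r+j})\Big)_{j\le q}\rightsquigarrow(-2\log\Gamma_j,\ U_j)_{j\le q},$$

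*where the $U_j$ are iid with law $P$, independent of the $\Gamma_j$.*

*Proof of Theorems 1 and 2.* Assertions about the configuration of the fitted terms are to hold with probability tending to one. Put $\widehat g=f(\widehat\theta)-f^0$. Comparison with $g=0$ gives $|\widehat g|^2\le2|\widehat g|\sqrt{Q(\mathcal S)}+o_p(1)$, so that $|\widehat g|=O_p(\sqrt\Lambda)$.

First we show that each true term uses up a fitted term. Fix a small $\delta>0$. If no fitted position lay within $\delta$ of $s_j^0$, Lemma 1(ii) would bound the length of the $j$th true term by $C_\delta|\widehat g|$. That length is at least $|\lambda_j^0|\sqrt\ell$, so this event has probability tending to zero. We may therefore label $r$ distinct fitted terms to have positions $s_j^0+o_p(1)$.

Next we bound the gain from below. Take the $r$ terms with local parameter $\bar\zeta$. For $j\le q$, add the term $\xi(s)\nu(s)$, with $s$ maximizing $\xi^2$ over the core of $J_j$. By Lemma 1(iii), the cross products in the gain are $O_p(\Lambda e^{-\Lambda/2})$. Lemma 5 gives

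$$\Psi(\widehat g)\ge|D\bar\zeta|^2+\sum_{j\le q}Y_j+o_p(1)=2q\Lambda+o_p(\Lambda).\tag{14}$$

For the upper bound, divide the $k+r$ fitted and true positions into groups by cutting at the gaps longer than $2h$. Each group has diameter $O(\Lambda^2)$. Let $g_0$ be the part of $\widehat g$ contributed by the groups that contain true positions. Let $g_1,\dots,g_{q^*}$ be the parts contributed by the other groups. The $r$ terms already labelled belong to $g_0$, so $q^*\le q$.

By Lemma 1(ii), each $|g_j|$ is $O_p(\sqrt\Lambda)$. By Lemma 1(iii),

$$\Psi(\widehat g)=\sum_{j=0}^{q^*}\Psi(g_j)+o_p(1).$$

The positions of $g_0$ lie in a deterministic set covered by $O(\Lambda^2)$ unit intervals. Inequality (3) and Lemma 3 give $\Psi(g_0)\le O_p(\log\Lambda)$, and $\Psi(g_j)\le2\Lambda+o_p(\Lambda)$ for $j\ge1$. Comparison with (14) forces $q^*=q$.

Thus $g_0$ involves exactly $r$ fitted terms, and each of the other groups consists of a single term, $g_j=a_j\nu(\widehat s_j)$. Apply Lemma 5 to $g_0$, and complete the square in each $\Psi(g_j)$. Inequality (14) becomes

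$$\sum_{j\le q}Y_j+|D(\widehat\zeta-\bar\zeta)|^2+\sum_{j\le q}\big(a_j-\xi(\widehat s_j)\big)^2\le\sum_{j\le q}\xi(\widehat s_j)^2+o_p(1).\tag{15}$$

By Lemma 4, every summand on the right is at most $b_n+O_p(1)$. By (15), every one is then at least $b_n-O_p(1)$. Lemma 4(i) places the $\widehat s_j$ in the cores of good blocks. Those blocks are distinct, because the $\widehat s_j$ are more than $2h$ apart.

Order the spare terms by decreasing $\xi(\widehat s_j)^2$, so that $\xi(\widehat s_j)^2\le Y_j$. Then (15) implies

$$\widehat\zeta=\bar\zeta+o_p(1),\qquad a_j=\xi(\widehat s_j)+o_p(1),\qquad\xi(\widehat s_j)^2=Y_j+o_p(1).$$

The first relation proves Theorem 1(i). The other two give $a_j^2=(2+o_p(1))\Lambda$. On a block we have $e^{2h}/\ell\le|\mu-1/2|\le e^{-h}$ and $\sum_{i\le n}i^{-2\mu}\ge e^h/C$. In particular, each spare coefficient is $O_p(\sqrt\Lambda e^{-h/2})$, which completes the proof of Theorem 1(ii).

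The gaps between $Y_1,\dots,Y_{q+1}$ are bounded away from zero in probability. It follows successively that $\widehat s_1\in J_1,\dots,\widehat s_q\in J_q$. The value of $w$ varies by at most $h/L=o(1)$ on a block. Moreover,

$$R_{r+q}=|\varepsilon|^2-|D\bar\zeta|^2-\sum_{j\le q}Y_j+o_p(1).\tag{16}$$

Formula (16) holds for each $q$ with the same $Y_j$. Subtract successive cases and invoke Lemma 4(ii). A random reordering of the $U_j$ does not change the limit law. $\square$

Theorem 2 needs nothing beyond finite variance, but the tails of the errors can enter through $b_n$ and $P_n$. The next result says exactly when they do not.

**Theorem 3.** *Let $q\ge1$.*

(i) *The variable $w(\widehat\mu_{r+1})$ of Theorem 2 converges in distribution to the uniform law on $[-1,1]$ if and only if*

$$\Big(v(x)-v\big(e^{\sqrt{\log x}}\big)\Big)\log\log\log x\to0\qquad\text{as }x\to\infty.\tag{17}$$

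*In that case $b_n=2v(n)\log(L/\pi)+o(1)$.*

(ii) *The convergence $R_r-R_{r+1}-2\log(L/\pi)\rightsquigarrow-2\log\Gamma_1$ holds if and only if*

$$\big(1-v(x)\big)\log\log\log x\to0\qquad\text{as }x\to\infty.\tag{18}$$

*Proof.* By Theorem 2, the convergence in (i) is equivalent to weak convergence of $P_n$ to the uniform law. The convergence in (ii) is equivalent to $b_n-2\log(L/\pi)\to0$.

Assume (17), and fix $w$ with $0<|w|<1$. For some fixed integer $i$ and all large $n$,

$$v\big(\exp(\ell^{2^{-i}})\big)\le v_n(w)\le v(n).$$

Applying (17) $i$ times gives $v(n)-v_n(w)=o(1/\Lambda)$. The function $\exp\big(b_n/2v(n)-b_n/2v_n(w)\big)$, which is at most 1, therefore tends to 1 almost everywhere. Dominated convergence in (10) gives both the uniform limit and the formula for $b_n$.

Conversely, suppose $P_n$ tends weakly to the uniform law. Its density is monotone on $(0,1)$, and so converges to $1/2$ at each point of that interval. The ratio of the densities at $w=1/2$ and $w=1/5$ tends to 1, which implies

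$$v\big(\exp(\ell^{1/2})\big)-v\big(\exp(\ell^{1/5})\big)=o(1/\Lambda).$$

Take $n=\lceil\exp(\log^2x)\rceil$ to get (17).

Condition (18) implies (17), and then the formula for $b_n$ gives $b_n-2\log(L/\pi)\to0$. Conversely, that convergence and the upper bound in (11) force $(1-v(n))\Lambda\to0$. Monotonicity of $v$ gives (18). $\square$

> **Remark.** Condition (18) holds if $\mathbb Pu_1^2\log\log\log(16+|u_1|)<\infty$. If $1-v(x)=(\log\log\log x)^{-1/2}$ for large $x$, then (17) holds and (18) fails. Both fail if, for large $j$, the function $v$ jumps by $2^{-j}$ at the point where $\log\log\log x=2^j$.

Theorem 2 also identifies the smallest penalty that selects the right number of terms.

**Corollary 1.** *Fix $\bar k>r$ and constants $\gamma_n=o(\log n)$. A minimizer of $R_k+k\gamma_n$ over $0\le k\le\bar k$ equals $r$ with probability tending to one if and only if $\gamma_n-b_n\to\infty$.*

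*Proof.* A fit with $k<r$ terms misses some true position by a fixed distance. Lemma 1(ii) gives $|g|\ge\sqrt\ell/C$ for all such fits. By Lemma 3(i), $R_k\ge|\varepsilon|^2+\ell/C\ge R_r+\ell/C$ with probability tending to one, which rules out $k<r$.

For $k>r$, Theorem 2 gives $R_r-R_k=(k-r)b_n+O_p(1)$, which proves sufficiency. Necessity follows because the limit law of $R_r-R_{r+1}-b_n$ is unbounded above. $\square$

It might seem prudent to remove the unidentifiable exponents from $M$. Doing so can destroy the conclusion of Theorem 1(i).

**Theorem 4.** *Suppose instead that $\mu_+<1/2$, with the $\mu_j^0$ interior to $M$. Let $r\ge1$ and $k=r+1$. Then no labelling of an LSE satisfies $\widehat\zeta=(D'D)^{-1}D'u+o_p(1)$.*

*Proof.* Lemmas 1, 2, 3 and 5 remain valid. Now $\mathcal S$ has bounded length, so $Q(\mathcal S)$ and $|\widehat g|$ are $O_p(1)$. Let $\Pi$ be the projection onto the columns of $D$.

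Consider a fit with local parameter $\zeta=O_p(1)$ and spare term $a\nu(s)$, where $a=O_p(1)$. By Lemma 5, its gain is

$$|D\bar\zeta|^2-|D(\zeta-\bar\zeta)+a\Pi\nu(s)|^2+\Psi\big(a(I-\Pi)\nu(s)\big)+o_p(1).\tag{19}$$

Suppose that $\widehat\zeta=\bar\zeta+o_p(1)$. Then the spare term $\widehat a\nu(\widehat s)$ of the LSE has $\widehat a=O_p(1)$. The second term in (19) can be removed by changing $\zeta$ alone, so optimality forces $|\widehat a\,\Pi\nu(\widehat s)|=o_p(1)$.

Uniformly over compact sets of $\gamma<1$, the sum $\sum_{i\le n}i^{-\gamma}$ is comparable to $n^{1-\gamma}$. Hence $|\Pi\nu(s)|\ge\nu(s)'\nu(s_1^0)\ge1/C$ for all $s\in\mathcal S$. It follows that $\widehat a=o_p(1)$ and $\Psi(\widehat g)=|D\bar\zeta|^2+o_p(1)$.

On the other hand, fix an exponent in $M$ that differs from all the $\mu_j^0$. For its position, $|(I-\Pi)\nu(s)|$ has a positive limit, by linear independence in $L^2[0,1]$. Maximize the first three terms of (19) over $\zeta$ and $a$. As in Lemma 5(i), the maximizers are $O_p(1)$, and the maximum exceeds $|D\bar\zeta|^2$ by a variable with a limiting $\chi_1^2$ distribution. This contradicts optimality. $\square$

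## 4. ANALYSIS OF WU'S EXAMPLE

Return to $\mu_-<1/2<\mu_+$ and take $k=1$. The infimum $R_1$ is now attained, and we use an exact minimizer $(\widehat\lambda,\widehat\mu)$.

**4.1. Fixed parameters.** Let $y_i=\lambda_0i^{-\mu_0}+u_i$ with $\mu_0>\mu_-$. If $\lambda_0\ne0$ and $\mu_0\le1/2$, Theorem 1 applies with $r=1$ and gives the known normal limits. In particular, at $\mu_0=1/2$,

$$\Big(\ell^{1/2}(\widehat\lambda-\lambda_0),\ \lambda_0\ell^{3/2}(\tfrac12-\widehat\mu)\Big)\rightsquigarrow N\left(0,\begin{pmatrix}4&-6\\-6&12\end{pmatrix}\right),$$

in agreement with Pollard and Radchenko (2006).

In every remaining case, that is, when $\lambda_0=0$ or $\mu_0>1/2$, take $r=0$ and $d_i=\lambda_0i^{-\mu_0}$. Theorem 1 gives

$$(\widehat\lambda,\widehat\mu)\to(0,1/2)\qquad\text{in probability.}$$

Under (18), Theorems 2 and 3 give (4). Neither the limit nor the fluctuations about it depend on $(\lambda_0,\mu_0)$.

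The same conclusions hold if the minimization is restricted to a compact subset of $\mathbb R\times M$ with $(0,1/2)$ in its interior. Such a set contains the unrestricted minimizer with probability tending to one.

**4.2. The transition.** Finally, let the true exponent approach $1/2$ from above. We can then locate the point at which the LSE abandons the signal. Write $\Phi$ for the standard normal distribution function.

**Theorem 5.** *Let $y_i=\lambda_0i^{-\mu_n}+u_i$, where $\lambda_0\ne0$ and $1/2\le\mu_n\to1/2$. Put $\kappa_n=|\lambda_0|\big(\sum_{i\le n}i^{-2\mu_n}\big)^{1/2}$. If $\kappa_n-\sqrt{b_n}\to x\in[-\infty,\infty]$, then $\widehat\lambda$ converges in distribution to the law with mass $\Phi(x)$ at $\lambda_0$ and mass $1-\Phi(x)$ at $0$.*

*Proof.* We may assume $\lambda_0>0$. Let $s_n\le0$ be the position of $\mu_n$. The fitted position $\widehat s$ maximizes $|F|$, where

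$$F(s):=y'\nu(s)=\kappa_n\nu(s_n)'\nu(s)+\xi(s),\qquad\text{and}\qquad\widehat\lambda=F(\widehat s)\Big(\sum_{i\le n}i^{-2\widehat\mu}\Big)^{-1/2}.$$

Let $I=\{s\in\mathcal S:|s-s_n|\le\Lambda\}$. Lemma 3(i) gives $Q(I)=O_p(\log\Lambda)$. By Lemma 4 and Lemma 1(iii),

$$\sup_{s\notin I}|F(s)|=\sqrt{b_n}+o_p(1)+O(\kappa_nL^{-1/2}).\tag{20}$$

We claim that $\mathbb P\{\widehat s\in I\}\to\Phi(x)$. By passing to subsequences, it is enough to consider two cases.

If $\kappa_n\le\sqrt\Lambda$, then $x=-\infty$ and $\sup_I|F|\le(1+o_p(1))\sqrt\Lambda$. The claim follows from (20).

If $\kappa_n>\sqrt\Lambda$, note that $F\ge-\sqrt{Q(I)}$ on $I$. With probability tending to one, a maximizer $\widetilde s$ of $|F|$ over $I$ therefore maximizes $F$. With $\delta=|\nu(\widetilde s)-\nu(s_n)|$, we then have

$$0\le F(\widetilde s)-F(s_n)\le-\tfrac12\kappa_n\delta^2+\delta\sqrt{Q(I)}\le\frac{Q(I)}{2\kappa_n}=o_p(1).$$

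Also $\delta\le2\sqrt{Q(I)}/\kappa_n=o_p(1)$, so $\widetilde s-s_n=o_p(1)$ by Lemma 1(ii). Thus $\sup_I|F|=\kappa_n+\xi(s_n)+o_p(1)$, and $\xi(s_n)\rightsquigarrow N(0,1)$ by Lindeberg's theorem. The last term in (20) is $o(1)$ if $x<\infty$, and is $o(\kappa_n-\sqrt{b_n})$ if $x=\infty$. The claim again follows.

For exponents tending to $1/2$, Lemma 1(iv) gives

$$\sum_{i\le n}i^{-2\mu}\sim\ell\,\frac{e^{2\sinh s}-1}{2\sinh s}.$$

The logarithm of the right side has bounded derivative on $s\le1$. On the event $\{\widehat s\in I\}$ we have $\widehat s-s_n=o_p(1)$ and $F(\widehat s)/\kappa_n=1+o_p(1)$, so $\widehat\lambda=\lambda_0+o_p(1)$.

The complementary event matters only when $x<\infty$. On that event $|\xi(\widehat s)|=\sqrt{b_n}+o_p(1)$, which by Lemma 3(i) puts $\widehat s$ in a block. As in Theorem 1(ii), $\widehat\lambda=O_p(\sqrt\Lambda e^{-h/2})=o_p(1)$. $\square$

For example, if $\mu_n=1/2+a/\log\log\log n$ with $a>0$, then $\kappa_n^2\sim\lambda_0^2\Lambda/2a$. The estimator $\widehat\lambda$ is consistent when $a<\lambda_0^2/4$ and converges to zero when $a>\lambda_0^2/4$, although the length of the signal diverges in both cases.

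> **Remark.** Theorem 5 shows that the normal approximation is not uniform in the true parameter. Also, $\log\log\log n$ grows so slowly that our limits should not be read as numerical approximations at ordinary sample sizes.

## REFERENCES

Baek, Y. I., J. S. Cho, and P. C. B. Phillips (2015). Testing linearity using power transforms of regressors. *Journal of Econometrics 187*, 376–384.

Bickel, P. and H. Chernoff (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, pp. 83–96. Wiley Eastern.

Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer-Verlag.

Buraczewski, D., C. Dong, A. Iksanov, and A. Marynych (2023). Limit theorems for random Dirichlet series. *Stochastic Processes and their Applications 165*, 246–274.

Darling, D. A. and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal 23*, 143–155.

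Einmahl, U. (1989). The Darling–Erdős theorem for sums of i.i.d. random variables. *Probability Theory and Related Fields 82*, 241–257.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Volume II, pp. 807–810. Wadsworth.

Kliger, M. and J. M. Francos (2005). Strong consistency of the over- and underdetermined LSE of 2-D exponentials in white noise. *IEEE Transactions on Information Theory 51*, 3314–3321.

Leadbetter, M. R., G. Lindgren, and H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer-Verlag.

Liu, X. and Y. Shao (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference 123*, 61–81.

Major, P. (1979). An improvement of Strassen's invariance principle. *Annals of Probability 7*, 55–61.

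Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. *Annals of Statistics 20*, 971–1001.

Pollard, D. and P. Radchenko (2006). Nonlinear least-squares estimation. *Journal of Multivariate Analysis 97*, 548–562.

Robinson, P. M. (2012). Inference on power law spatial trends. *Bernoulli 18*, 644–677.

Sakhanenko, A. I. (1985). Estimates in an invariance principle (in Russian). *Trudy Instituta Matematiki (Novosibirsk) 5*, 27–44.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer-Verlag.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Annals of Statistics 9*, 501–513.
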